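# Reduction of Linear Programming to Linear Approximation without Games or Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vaserstein showed, by way of matrix games, that linear programs reduce to $l^\infty$ linear approximation problems. We give a direct proof which uses neither games nor duality. A linear program with $m$ inequalities in $n$ variables becomes an approximation problem with $m+2$ affine functions of the same $n$ variables.

**Key words** Linear programming, Chebyshev approximation, exact penalty.

&nbsp;

Vaserstein (2006a) reduced an arbitrary linear program to an $l^\infty$ linear approximation problem. His proof passes through the symmetric game which Dantzig (1951) built from a program and its dual. An optimal strategy for this game may say nothing about the program, so a complete reduction also has to modify the game, using an a priori bound on solutions (Vaserstein, 2006b; Adler, 2013; Brooks and Reny, 2023; von Stengel, 2024). Short proofs of this step were recently given by Adler and von Stengel (2026).

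Here we show that such bounds suffice by themselves. We need no dual program, no game, and no change of variables. Any one optimal solution of our approximation problem solves the program, or shows that it is infeasible, or shows that it is unbounded.

We begin by fixing terms. All numbers are real. After changing signs and splitting each equation into two inequalities, any *linear program* takes the form

$$f\to\min,\qquad g_i\le 0\ \text{ for } i=1,\ldots,m, \tag{1}$$

where $f$ and the $g_i$ are affine functions of $x=(x_1,\ldots,x_n)$. An $l^\infty$ linear approximation problem, or *Chebyshev problem*, asks for a point minimizing the largest absolute value of finitely many affine functions, with no constraints.

Given a finite system of linear inequalities in $z_1,\ldots,z_d$, list the equations obtained by replacing each inequality sign with $=$, together with the equations $z_j=0$. A solution of the system is *basic* if it is the only point satisfying some $d$ of the listed equations. There are finitely many basic solutions. We use one elementary fact.

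$(*)$ *If the solution set is nonempty and an affine function $h$ is bounded below on it, then $h$ attains its minimum there at a basic solution.*

Here is the usual proof. If a solution $z$ is not basic, then the listed equations which hold at $z$ hold on a whole line through $z$. Move along this line so that $h$ decreases or, if $h$ is constant on it, so that a nonzero coordinate approaches $0$. Stop as soon as one more listed equation holds. In the first case this must happen because $h$ is bounded below. We are still at a solution, and $h$ has not increased. Finitely many such moves lead to a basic solution, so the best basic solution is optimal.

In particular, every Chebyshev problem $\max_i|f_i|\to\min$ has an optimal solution: apply $(*)$ to the function $t$ and the system $-t\le f_i\le t$.

We now turn (1) into a Chebyshev problem by choosing three large numbers $D$, $K$, $R$. The choices make sense for every program. While checking their effect, we assume that (1) is feasible.

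First we bound the objective function. Choose $D>0$ so that $|f|<D$ at every basic solution of (1), and set

$$g_0=0,\qquad g_{m+1}=-f-D,\qquad g=\max(g_0,g_1,\ldots,g_{m+1})\ge 0.$$

The problem

$$f\to\min,\qquad g=0 \tag{2}$$

is (1) with the extra constraint $f\ge -D$. By $(*)$ with $h=0$, the program (1) has a basic solution $p$, and then $g(p)=0$ and $f(p)<D$. If $f$ is bounded below on the feasible set of (1), then its minimum exceeds $-D$ by $(*)$, and the extra constraint changes nothing. Otherwise $f$ takes the value $-D$ on this convex set, and $-D$ is the optimal value of (2).

Next we replace the constraints by a penalty. This is the exact penalty idea of Eremin (1967) and Zangwill (1967), in the minimax form of Bandler and Charalambous (1974). Consider the system

$$g_i(x)\le t\ \text{ for } i=0,\ldots,m+1, \tag{3}$$

which says that $g(x)\le t$. Choose $K\ge2$ so that $h=f+(K-1)t$ is at least $D$ at every basic solution of (3) with $t>0$. All solutions of (3) satisfy $t\ge0$ and $h\ge f+t\ge -D$. So, by $(*)$, the function $h$ attains its minimum at a basic solution $(w,s)$. This minimum is at most $h(p,0)<D$, hence $s=0$. Therefore $g(w)=0$, and $h(x,g(x))\ge h(w,0)$ reads

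$$f(x)+Kg(x)\ge f(w)+g(x)\quad\text{for all } x. \tag{4}$$

In particular, $w$ is optimal for (2).

Finally, as in Vaserstein (2006a), we add a constant to make absolute values harmless. Choose $R$ so that all the functions $R+f+Kg_i$ are nonnegative at every basic solution of (3). Our Chebyshev problem is

$$F=\max_{0\le i\le m+1}|R+f+Kg_i|\to\min. \tag{5}$$

We have $F\ge R+f+Kg$ everywhere, and $F(w)=R+f(w)$ by the choice of $R$. If $x$ is optimal for (5), then (4) gives

$$R+f(w)\ \ge\ F(x)\ \ge\ R+f(x)+Kg(x)\ \ge\ R+f(w)+g(x).$$

Hence $g(x)=0$ and $f(x)=f(w)$, that is, $x$ is optimal for (2).

When (1) is infeasible, every point violates one of its constraints. So we have proved the following for every linear program.

*The program (1) reduces to the Chebyshev problem (5), which has $m+2$ affine functions of the same $n$ variables. Let $x$ be any optimal solution of (5). If $x$ violates a constraint of (1), then (1) is infeasible. If $x$ satisfies these constraints and $f(x)=-D$, then (1) is unbounded. In the remaining case, $x$ is an optimal solution of (1).*

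For rational data the three numbers can be written down at once. Clear denominators, so that all coefficients in (1), including the constant terms, are integers. Let $H$ be a positive integer bounding their absolute values. Then we can take

$$D=(n+3)!\,H^{n+1},\qquad K=D^2,\qquad R=D^4.$$

To check this, set $\Delta=(n+1)!\,H^{n+1}$, note that $D\ge4(n+1)\Delta$, and apply Cramer's rule. At a basic solution of (1) we get $|x_j|\le n!\,H^n$, so $|f|\le\Delta<D$. The constant terms in (3) are at most $2D$ in absolute value. So the coordinates of a basic solution of (3) are fractions with denominators at most $\Delta$ and numerators at most $2D\Delta/H$ in absolute value. At such a solution, $t>0$ implies $h\ge -D+(K-2)/\Delta\ge D$. Also $|f|$ and all $|g_i|$ are at most $2D(1+n\Delta)\le D^2/2$ there, so $|f+Kg_i|\le R$. The three numbers have $O(n\log(2nH))$ digits, so the reduction takes polynomial time.

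**Remark 1.** For arbitrary real data the numbers $D,K,R$ are determined by finitely many basic solutions, but we offer no quick way to compute them. The modified games cited above have the same limitation (Adler and von Stengel, 2026, Section 7.2). The construction in Vaserstein (2006a) involves no large numbers, but it leaves us to find an optimal solution whose last entry is positive. That form of the result also has a short proof with no game.

Write (1) as $c^Tx\to\min$, $Ax\le b$. The duality theorem, which we use only in this remark, says that $x$ is optimal if and only if

$$Ax\le b,\qquad y\ge0,\qquad A^Ty=-c,\qquad c^Tx+b^Ty\le0$$

for some $y$. This is a system $Bz\le d$ of $2N-1$ inequalities in $z=(x,y)$, where $N=m+n+1$. Take one more variable $\tau$, and set $u=(\tau d-Bz,\ \tau)$ and $\sigma=\sum u_i$. The function

$$\max\bigl(|1-u_1|,\ldots,|1-u_{2N}|,\ |\sigma|,\ |2-\sigma|\bigr) \tag{6}$$

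is at least $1$, with equality exactly when $u\ge0$ and $\sigma=1$. So $(z,\tau)\mapsto z/\tau$ is a bijection from the points where (6) equals $1$ and $\tau>0$ onto the solutions of $Bz\le d$. This Chebyshev problem has $2N+2$ affine functions in $N$ variables, as in Vaserstein (2006a).

If the minimum of (6) exceeds $1$, the system has no solution. If it equals $1$ but the point found has $\tau=0$, we can delete the inequalities with $u_i>0$ and start again, following the elimination idea of Adler (2013). A solution of the remaining inequalities satisfies all of them after we add a large multiple of $z$. So at most $2N$ Chebyshev problems, with no large numbers, solve the system for any real data.

**Remark 2.** For the $l^1$ approximation problem $\sum_{i=1}^m|f_i|\to\min$ in $n$ variables, our constants are small and explicit for all real data. Take $f=\sum t_i$ with the $2m$ constraints $\pm f_i-t_i\le0$, omit the constraint $f\ge-D$, and let $w$ be an optimal solution. Since $f+mg\ge\sum|f_i|\ge f(w)$ everywhere, (4) holds with $K=m+1$. At $w$ we have $t_i=|f_i|$ and $0\le f\le\sum|f_i(0)|$, so $R=2K\sum|f_i(0)|$ makes all the functions in (5) nonnegative there. We obtain a Chebyshev problem with $2m+1$ affine functions in $m+n$ variables. The route through games gives $6m+4n+4$ functions in $3m+2n+1$ variables (Vaserstein, 2006a).

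In the other direction, Steiger (1981) cast bounded feasible linear programs as $l^1$ problems of the same size, and Vaserstein (2006b) reduced matrix games to $l^1$ problems.

&nbsp;
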